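# The Price of One Eigendecomposition: a Sharp Accuracy Limit for GmGM on Long Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** GmGM fits a multi-axis Gaussian graphical model by freezing the eigenvectors of each Gram matrix and optimizing only the eigenvalues. We determine how accurate such a method can be on an axis of length $d$ observed through $m\le d^{1-\kappa}$ dependent columns. We assume that $\log d=m^{o(1)}$, that the model is well conditioned, that the spectrum of the other axes fills finitely many intervals, and that the estimate is scalar on the kernel of the Gram matrix. Even with eigenvalues chosen by an oracle, the best entrywise error on a cycle graph is $m^{-\omega/2+o(1)}$, where $\omega\in(0,1)$ is a harmonic measure. With the same periodic AR(1) model on both axes of a matrix, this is $m^{-1/4+o(1)}$. When the other axes' precision matrices are known, a convex choice of eigenvalues attains the rate for every graph, whereas free eigenvectors attain $m^{-1/2+o(1)}$ on graphs of bounded degree. The same exponent governs graph recovery by a global threshold. For vertex-transitive models, we also show that GmGM's restricted L1 penalty is asymptotically a function of the eigenvalues alone.

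## 1 INTRODUCTION

Omics datasets often have one very long axis, such as genes or peaks, measured on far fewer cells or people who are not independent of each other. Multi-axis graphical models give each axis its own precision matrix and combine them by a Kronecker sum. The off-diagonal entries of each matrix are the edge weights of that axis's conditional dependency graph.

GmGM (Andrew, Westhead and Cutillo, 2024) fits these models with one eigendecomposition per axis. It keeps the eigenvectors of the Gram matrix, chooses eigenvalues, and thresholds the result. Its sparsity penalty also acts only on the eigenvalues. One might hope that a better penalty would make this design as accurate as a method whose eigenvectors are free.

We show that on a long axis this is impossible, and we find the exact exponent of what can be achieved. The reason is that each Gram eigenvector reflects the resolvent $(\Psi+b)^{-1}$ of the target precision matrix, at a point $b$ near the spectrum of the other axes. The matrix $\Psi$ itself appears in the expansion of the resolvent at $b=\infty$. Choosing eigenvalues therefore amounts to analytic continuation from noisy data.

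### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and $M+b$ for $M+b\,\mathrm{Id}$. For an estimate $M$ of $\Psi$, put

$$\mathrm{err}(M)=\max_{i\ne j}|M_{ij}-\Psi_{ij}|,\qquad \tau(M)=\max_{i\neq j:\ \Psi_{ij}=0}|M_{ij}|.$$

Thus $\tau(M)$ is the weight of the heaviest false edge. For compact $K\subset\mathbb R$, let $K_\delta=\{x+iy:\mathrm{dist}(x,K)\le\delta,\ |y|\le\delta\}$. The supremum of $|f|$ on a set $U$ is $\|f\|_U$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$.

## 2 PRIOR WORK

The Kronecker-sum model is due to Kalaitzis et al. (2013). Greenewald, Zhou and Hero (2019) extended it to tensors and proved rates for penalized estimators with free eigenvectors. GmGM added shared axes and frozen eigenvectors, and a later version keeps only the leading eigenvectors (Andrew et al., arXiv:2407.19892). Segarra et al. (2017) seek sparse graphs with prescribed eigenvectors in a different model.

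Estimators that keep the sample eigenvectors are usually studied under rotation-invariant losses (Ledoit and Péché, 2011). The closest work to our key lemma concerns the overlaps $v^TTv$ of individual sample eigenvectors (Lin and Pan, 2024; Nykyforchyn, 2026). It treats independent columns with a common covariance, in number proportional to the dimension.

For independent samples, Eldan (2015) showed that entries of an unrestricted precision matrix need order $d$ samples. Hong, Li and Pan (2026) consistently estimate quadratic forms of a well-conditioned precision matrix in the proportional regime.

Several of our tools are borrowed. Power laws in analytic continuation are classical; see Trefethen (2020) and Grabovsky and Hovsepyan (2019). Lemma 1 uses the rejection envelope of Kent, Ganeiber and Mardia (2018). Our algorithm combines a contour correction in the style of Mestre (2008) with optimal-recovery duality (Donoho, 1994). Theorem 4 adapts CLIME (Cai, Liu and Luo, 2011). Theorem 5 rests on the nearly Euclidean sections of $\ell_1$ (Figiel, Lindenstrauss and Milman, 1977).

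### 2.1 Unmet need

The authors of GmGM list its incompatibility with the ordinary L1 penalty as a limitation, but do not quantify the loss. We know of no published bound that does. Minimax lower bounds cannot answer the question, because it concerns a restricted class of matrices on graphs that other methods learn easily. A bound must hold for all eigenvalues at once, including those chosen after inspecting the eigenvectors.

## 3 OUR CONTRIBUTIONS

We prove such a lower bound, first for edge weights and then for graph recovery. We match it with an estimator that keeps the Gram eigenvectors. We then compare with free eigenvectors and analyze the restricted L1 penalty. All proofs are in the supplementary material.

### 3.1 The model

Fix an axis of length $d$ with precision matrix $\Psi$. Matricize along this axis every modality that contains it, and place the results side by side to form $X\in\mathbb R^{d\times m}$. Under the GmGM model, $X$ has density proportional to

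$$\exp\left(-\tfrac12\mathrm{tr}[\Psi XX^T]-\tfrac12\mathrm{tr}[BX^TX]\right).\tag{1}$$

Here $B$ is block diagonal, and each block is the Kronecker sum of the other axes of one modality. Write $\psi_i$ and $b_j$ for the eigenvalues of $\Psi$ and $B$.

Fix $\kappa\in(0,1)$, an interval $I=[\psi_0-r,\psi_0+r]\subset(0,\infty)$ with $r>0$, and a finite union $J\subset(0,\infty)$ of nondegenerate compact intervals. Let $d,m\to\infty$. **Every theorem assumes (A1) and (A2).** Only Theorem 3 needs (A3).

- **(A1)** $m\le d^{1-\kappa}$ and $\log d=m^{o(1)}$.
- **(A2)** All $\psi_i$ lie in $I$ and all $b_j$ lie in $J$.
- **(A3)** For $b\in J$ and $m^{-\kappa}\le t\le\kappa$, at least $t^{1/\kappa}m$ of the $b_j$ lie in $[b-t,b+t]$.

The effective Gram matrix $S=XX^T$ has nonzero eigenvalues $e_1,\dots,e_m$ and corresponding unit eigenvectors $v_1,\dots,v_m$. We study the class

$$\mathcal M=\Big\{c\,\mathrm{Id}+\sum_{a=1}^m\lambda_av_av_a^T:\ c\in\mathbb R,\ \lambda\in\mathbb R^m\Big\}.$$

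It contains every iterate of unpenalized GmGM, since the kernel eigenvalues start equal and receive equal updates. It also contains the low-rank version, and the output of any penalty when the kernel eigenvalues are tied.

Some convention on the kernel is needed, because a kernel basis chosen using $\Psi$ could encode the answer. We also consider a uniformly random orthonormal basis $v_{m+1},\dots,v_d$ of the kernel, and the larger class $\mathcal M^+=\mathrm{span}\{v_av_a^T:a\le d\}$.

Let $h$ be the continuous function on the Riemann sphere that equals $1$ on $J$, equals $0$ on $-I$, and is harmonic elsewhere. Our exponent is the harmonic measure

$$\omega=h(\infty)\in(0,1).$$

### 3.2 The lower bounds

Let $\Psi_N^{\rm cyc}$ be the periodic AR(1) model on $N$ vertices. It has diagonal $\psi_0$ and weight $-r/2$ on each edge of a cycle.

**Theorem 1 (Edge weights).** *Let $\Psi=\Psi_d^{\rm cyc}$ and fix $\varepsilon>0$. W.o.p., every $M\in\mathcal M^+$ satisfies $\mathrm{err}(M)\ge m^{-\omega/2-\varepsilon}$.*

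The proof constructs a test matrix that commutes with $\Psi$, detects the edges of the cycle, and is nearly orthogonal to every $v_av_a^T$. It uses a special feature of (1): given $X^TX$, the law of the $v_a$ does not depend on $B$.

An estimate with inaccurate weights might still rank the edges correctly. The next example rules this out.

**Theorem 2 (Graph recovery).** *Fix $\varepsilon>0$ and let $0<\beta\le m^{-\omega/2-\varepsilon}$. Let $\Psi$ be block diagonal, with $n=\lfloor d/4\rfloor$ blocks $\begin{pmatrix}\psi_0&-\beta\\-\beta&\psi_0\end{pmatrix}$ on vertex pairs $(i,i')$ and one block $\Psi^{\rm cyc}_{d-2n}$. There is a constant $\gamma_1<1$ such that, w.o.p., every $M\in\mathcal M$ satisfies*

$$\frac1n\sum_{i=1}^n|M_{ii'}|\le\gamma_1\tau(M).$$

*Hence no $M\in\mathcal M$ and no global threshold on $|M_{ij}|$ recover the graph.*

### 3.3 The algorithm

The following estimator uses $X$, $B$, $I$ and a small constant $\delta'>0$. Put $G=X^TX/d$, $\theta=m/d$ and $U=(\mathrm{spec}\,G)_{\delta'}$. Define

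$$w_z(\psi)=\frac1m\mathrm{tr}\big[(\psi+B)^{-1}(z-G)^{-1}\big],\qquad \mathcal Af(\psi)=\frac1{2\pi i}\oint_{\partial U}\frac{f(z)\,w_z(\psi)}{1-\theta w_z(\psi)}\,dz.$$

Choose a real polynomial $f$ that minimizes, to within $m^{-1/2}$, the convex objective

$$\sup_{\psi\in I}|\psi-\mathcal Af(\psi)|+m^{-1/2}\|f\|_U.\tag{2}$$

Output

$$\hat\Psi=\frac1mXf(G)X^T=\sum_{a=1}^m\frac{e_af(e_a/d)}m\,v_av_a^T\in\mathcal M.$$

Adding a multiple of the identity makes it positive definite without changing any edge.

**Theorem 3 (Sharpness).** *Assume also (A3). For each $\varepsilon>0$ there is $\delta'=\delta'(\varepsilon,I,J,\kappa)$ such that, for every $\Psi$ satisfying (A2), w.o.p. $\mathrm{err}(\hat\Psi)\le m^{-\omega/2+\varepsilon}$. In particular, thresholding recovers the graph if all edge magnitudes exceed $2m^{-\omega/2+\varepsilon}$.*

### 3.4 Additional Theorems

With the same knowledge of $B$, a standard construction with free eigenvectors does polynomially better on sparse graphs.

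**Theorem 4 (Free eigenvectors).** *Suppose each row of $\Psi$ has at most $k$ nonzero entries, with $k$ fixed. Some estimator using $X$, $B$ and $k$ has error $O(m^{-1/2}\log^2d)$ w.o.p.*

The restricted L1 penalty is meant to bring this benefit to $\mathcal M$. However, it is asymptotically unitarily invariant.

**Theorem 5 (The restricted penalty).** *Suppose $(\Psi+b)^{-1}$ has constant diagonal for each $b\in J$, as in any vertex-transitive model. The following hold w.o.p.*

*(a) Uniformly over $M=c\,\mathrm{Id}+\sum_a\lambda_av_av_a^T\in\mathcal M$, with $\zeta_a$ independent standard normals,*

$$\sum_{i\ne j}|M_{ij}|=(1+o(1))\,d\sqrt{2/\pi}\;\mathbb E_\zeta\Big(\sum_a\lambda_a^2\zeta_a^2\Big)^{1/2}.$$

*(b) There is $\rho_c=(1+o(1))\sqrt{\pi/2}\,\|S\|_F/d$ with the following property. For any symmetric $\hat B$, the objective*

$$\mathrm{tr}[SM]-\log\det(M\oplus\hat B)+\rho\sum_{i\ne j}|M_{ij}|,$$

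*where $\oplus$ is the Kronecker sum, is minimized over $\{M\in\mathcal M:M\oplus\hat B\succ0\}$ by a multiple of the identity if and only if $\rho\ge\rho_c$.*

## 4 RESULTS

We apply the theorems to two examples in the regime (A1). In both, (A3) holds after decreasing $\kappa$.

### 4.1 One matrix

Let $\Psi=\Psi_d^{\rm cyc}$ and $B=\Psi_m^{\rm cyc}$, so that $J=I$. The map $z\mapsto-z$ exchanges $J$ with $-I$ and fixes $\infty$. Hence $\omega=1/2$, whatever the strength of the dependence, and in probability

$$\min_{M\in\mathcal M}\mathrm{err}(M)=m^{-1/4+o(1)}.$$

Freezing the eigenvectors thus squares the number of columns needed for a given accuracy, compared with Theorem 4. If $\beta=m^{-1/3}$, the graph in Theorem 2 is recovered by thresholding the estimator of Theorem 4, but by no global threshold on any member of $\mathcal M$.

For the cycle, $\rho_c$ has order $\sqrt m$, while the entries of $S$ on true edges have order $m$. The restricted penalty therefore erases the entire graph at the noise level. The authors of GmGM report erratic results beyond a certain penalty and leave the cause open. Such a collapse is a possible explanation, although we do not claim that their data satisfy our assumptions.

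### 4.2 Shared axes

Add a second modality of comparable size, whose other axis is a cycle with spectrum filling an interval $J'$. If $J'\subset J$, the exponent is unchanged. Otherwise the strong maximum principle shows that $\omega$ strictly increases. For frozen eigenvectors, a modality with a new spectrum improves the exponent, whereas a replicate does not.

## 5 LIMITATIONS AND FUTURE WORK

Our results are asymptotic and concern long axes. They say nothing about square matrices or balanced tensors. Theorems 3 and 4 use $B$ and serve as benchmarks; we make no runtime claim for them. The lower bounds allow knowledge of both $B$ and $\Psi$.

Theorem 2 covers tied kernel eigenvalues and global thresholds. Informative priors, rank transformations and preliminary partitioning change the matrix being decomposed, and are not covered. The exact exponent when $m$ is proportional to $d$ is left open.

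## 6 CONCLUSION

Under (A1)–(A3), the best worst-case entrywise accuracy available from GmGM's eigenvectors is $m^{-\omega/2+o(1)}$. A cycle is already as hard for this class as any dense graph. Any improvement of the exponent through sparsity must therefore change the eigenvectors.

---

# Supplementary Material

## S1 NOTATION AND STANDARD FACTS

Put $L=\log^2d$. By (A1), $L=m^{o(1)}$ and $L^k\theta\to0$ for each fixed $k$. Constants $c,C>0$ may depend on $I,J,\kappa$ and on fixed parameters such as $\delta$ and $\eta$. We always take $2\delta<\min(I\cup J)$. Random estimates hold w.o.p., and we intersect polynomially many such events without comment.

The rows of $X$ are $\xi_i\in\mathbb R^m$. In an eigenbasis of $\Psi$ they are independent, with $\xi_i\sim N(0,(\psi_i+B)^{-1})$.

For a signed measure $\sigma$ on $I$, and for a symmetric $T$ commuting with $\Psi$, let

$$\Phi_\sigma(z)=\int\frac{d\sigma(\psi)}{\psi+z},\qquad \Phi_T(z)=\frac1d\mathrm{tr}[T(\Psi+z)^{-1}],\qquad g=\Phi_{\rm Id}.$$

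If $T$ has eigenvalues $t_i$ in a common eigenbasis, then $\Phi_T=\Phi_\sigma$ for the measure that puts mass $t_i/d$ at $\psi_i$.

**(F1)** Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$ of bounded norm, or a vector of independent random signs. For fixed $A$ and $x$, the Hanson–Wright and subgaussian tail inequalities give

$$|\xi^TA\xi-\mathrm{tr}[\Sigma A]|\le L\|A\|_F,\qquad |\xi^Tx|\le L|x|.$$

In particular, $|\xi_i|^2\le Cm$ in any fixed orthonormal basis.

**(F2)** For deterministic symmetric $T$ commuting with $\Psi$,

$$\|X^TTX/d-\Phi_T(B)\|\le C\sqrt\theta\,\|T\|.$$

Indeed, each quadratic form of $X^TTX$ is a sum of $d$ independent subexponential variables. Bernstein's inequality and a $1/4$-net of size $9^m$ give the bound. In particular, $\|G-g(B)\|\le C\sqrt\theta$ and $cd\le e_a\le Cd$.

**(F3)** Suppose $\varphi$ is analytic near $\mathbb C\setminus\mathrm{int}\,J_\delta$ and vanishes at infinity. Cauchy's formula on $\partial J_\delta$ gives

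$$\Big|\int\varphi(-\psi)\,d\sigma(\psi)\Big|\le C\|\varphi\|_{\partial J_\delta}\|\Phi_\sigma\|_{J_\delta}.$$

## S2 PROOFS

### S2.1 Individual eigenvectors

**Lemma 1 (Envelope lemma).** *Let $A$ be a symmetric $n\times n$ matrix with spectrum in $[c,C]$, let $e=\mathrm{tr}A^{-1}$, and let $y\sim N(0,A^{-1})$. For large $n$, the law on the unit sphere with density proportional to $\exp(-e\,v^TAv/2)$ has density at most $C'(c,C)$ relative to the law of $y/|y|$.*

*Proof.* The density of $y/|y|$ is proportional to $(v^TAv)^{-n/2}$. The relative density is therefore proportional to

$$\big(s\exp(1-s)\big)^{n/2}\le1,\qquad s=e\,v^TAv/n.$$

At $v=y/|y|$ we have $s=(y^TAy/n)/(|y|^2/e)$. By Chebyshev's inequality, $|s-1|\le C/\sqrt n$ with probability at least $1/2$. On this event the displayed function is bounded below, so its normalizing constant is bounded below. ∎

**Lemma 2 (Overlap lemma).** *Fix $\delta>0$ and a deterministic symmetric $T$ commuting with $\Psi$. W.o.p.,*

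$$\max_{a\le m}|v_a^TTv_a|\le C\|\Phi_T\|_{J_\delta}+CL\|T\|/\sqrt d.$$

*Proof.* We may take $\Psi$ and $T$ diagonal, with $\|T\|=1$.

*Step 1: the conditional law.* Choose unit eigenvectors $u_a$ of $G$ as functions of $G$, and set $v_a=Xu_a/\sqrt{e_a}$. For a standard Gaussian matrix, the frame $(v_a)$ is uniform and independent of $G$. Relative to that law, (1) has density $\exp(-\frac12\sum_ae_av_a^T\Psi v_a)$ times a function of $G$.

Condition on $G$ and on all $v_{a'}$ with $a'\ne a$, $a'\le m$. Let $W_a$ be the orthogonal complement of these vectors. Then $v_a$ has density proportional to $\exp(-e_av^T\Psi v/2)$ on the unit sphere of $W_a$.

*Step 2: Gaussian comparison.* For $\mu\ge0$, let $Q_W(\mu)$ be the inverse of the compression of $\Psi+\mu$ to a subspace $W$, extended by zero. Equivalently,

$$Q_W(\mu)=(\Psi+\mu)^{-1/2}P_{(\Psi+\mu)^{1/2}W}(\Psi+\mu)^{-1/2},\tag{3}$$

where $P$ denotes an orthogonal projection. Thus $\mathrm{tr}\,Q_{W_a}(\mu)=dg(\mu)+O(m)$.

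On the $G$-measurable event in (F2), $e_a/d=g(b)+O(\sqrt\theta)$ for some $b\in J$. Since $g'\le-c$ near $J$, there is a $\mu_a$, determined by the conditioning, such that

$$\mathrm{tr}\,Q_{W_a}(\mu_a)=e_a,\qquad \mathrm{dist}(\mu_a,J)\le C\sqrt\theta.$$

Adding $\mu_a$ to $\Psi$ does not change the law on the sphere. Lemma 1 and (F1) give

$$v_a^TTv_a=e_a^{-1}\mathrm{tr}[TQ_{W_a}(\mu_a)]+O(L/\sqrt d).\tag{4}$$

By (3), replacing $W_a$ with $W_0=\ker X^T$ changes $Q$ by a rank-one matrix of bounded norm. So (4) also holds with $W_0$.

*Step 3: the kernel.* Put $H=X^T(\Psi+\mu)^{-1}X$ and $H_i=H-\xi_i\xi_i^T/(\psi_i+\mu)$. For $0\le\mu\le2\max J$, both matrices are at least $cd\,\mathrm{Id}$.

The space $(\Psi+\mu)^{1/2}W_0$ is the orthogonal complement of the columns of $(\Psi+\mu)^{-1/2}X$. Hence (3) and the Sherman–Morrison formula give

$$Q_{W_0}(\mu)_{ii}=\frac1{\psi_i+\mu+\xi_i^TH_i^{-1}\xi_i}.$$

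The matrix $H_i$ is independent of $\xi_i$, and $H_i^{-1}-H^{-1}$ has rank one and norm $O(1/d)$. By (F1),

$$\xi_i^TH_i^{-1}\xi_i=\mathrm{tr}[(\psi_i+B)^{-1}H^{-1}]+O(L\sqrt m/d).$$

The quadratic form and the trace are $C$-Lipschitz in $\mu$. A grid of spacing $1/d$ makes the estimate uniform, so we may substitute $\mu=\mu_a$. We obtain $Q_{W_0}(\mu_a)_{ii}=\varphi(-\psi_i)+O(L/\sqrt d)$, where

$$\varphi(z)=\big(\mu_a-z+\mathrm{tr}[(B-z)^{-1}H^{-1}]\big)^{-1}.$$

Outside $\mathrm{int}\,J_\delta$, the trace is $O(\theta)$ and $|\mu_a-z|\ge\delta/2$. So $\varphi$ is bounded and analytic there, and vanishes at infinity. By (F3), $|d^{-1}\sum_it_i\varphi(-\psi_i)|\le C\|\Phi_T\|_{J_\delta}$. Inserting this in (4) proves the lemma. ∎

**Lemma 3 (Testing lemma).** *Suppose the graph of $\Psi$ has maximum degree two. Let $T$ be as in Lemma 2, with $\mathrm{tr}\,T=0$. W.o.p., all $M\in\mathcal M$ satisfy*

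$$d^{-1}|\mathrm{tr}[TM]|\le C\tau(M)\big(\sqrt m\,\|\Phi_T\|_{J_\delta}+L\sqrt\theta\,\|T\|\big).$$

*The same holds on $\mathcal M^+$ with $\sqrt\theta$ replaced by $1$.*

*Proof.* Subtracting a multiple of the identity changes neither side. So first take $M=M_0=\sum_{a\le m}\lambda_av_av_a^T$. Let $E$ be the set of diagonal and edge positions, and let a subscript $E$ denote restriction to it.

The projection $\Pi$ onto the columns of $X$ has $\Pi_{ii}=\xi_i^T(X^TX)^{-1}\xi_i\le C\theta$. Since $M_0=\Pi M_0$, we have $(M_0)_{ij}^2\le C\theta|(M_0)_{\cdot j}|^2$. Each column has at most three positions in $E$, and entries outside $E$ are at most $\tau(M)$ in magnitude. Therefore

$$\|(M_0)_E\|_F^2\le C\theta\|M_0\|_F^2,\qquad \|M_0\|_F\le(1+o(1))\,d\,\tau(M).\tag{5}$$

By Cauchy–Schwarz, $|\mathrm{tr}[TM_0]|\le\sqrt m\,\|M_0\|_F\max_a|v_a^TTv_a|$. Lemma 2 now gives the first claim.

For $\mathcal M^+$, subtract the mean kernel eigenvalue. Then $M=M_0+M_1$, where

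$$M_1=\sum_{a>m}\lambda_aZ_a,\qquad Z_a=v_av_a^T-\frac{\mathrm{Id}-\Pi}{d-m},\qquad\sum_{a>m}\lambda_a=0.$$

The matrices $M_0$ and $M_1$ are orthogonal, and $\|M_1\|_F^2=\sum_{a>m}\lambda_a^2$.

Condition on $X$ and write $v_a$ as a normalized Gaussian vector. By (F1), $|\mathrm{tr}[KZ_a]|\le CL\|K\|_F/d$ for fixed $K$. It follows that

$$|\mathrm{tr}[TM_1]|\le CL\|T\|\,\|M_1\|_F,\qquad \|(Z_a)_E\|_F\le CL/\sqrt d.$$

For $a'\neq a$ we have $\mathbb E[Z_{a'}\mid v_a]=-Z_a/(d-m-1)$. Applying (F1) conditionally on $v_a$ gives $|\langle(Z_a)_E,(Z_{a'})_E\rangle|\le CL^2d^{-3/2}$. Gershgorin's theorem, applied to the matrix of these inner products, yields

$$\|(M_1)_E\|_F^2\le CL^2d^{-1/2}\|M_1\|_F^2.$$

Together with the first bound in (5), this gives $\|M\|_F\le(1+o(1))d\,\tau(M)$. The second claim follows. ∎

### S2.2 Edge weights

Define $q=q(z)$ by $\psi_0+z=\frac r2(q+q^{-1})$ with $|q|<1$. It maps the complement of $-I$ conformally onto the unit disc, with $q(\infty)=0$ and $q(J)\subset(0,1)$. The Poisson kernel expansion reads

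$$\frac1{\psi_0+z-r\cos\vartheta}=k(q)\Big(1+2\sum_{l\ge1}q^l\cos l\vartheta\Big),\qquad k(q)=\frac{2q}{r(1-q^2)}.\tag{6}$$

Let $D_l$ be the average of the cyclic shifts by $l$ and $-l$ on $N$ vertices, so that $\Psi_N^{\rm cyc}=\psi_0-rD_1$. Multiply (6) by $\cos l\vartheta$ and average over $\vartheta=2\pi j/N$. For $0\le l<N/2$ and $z\in J_\delta$, this gives

$$N^{-1}\mathrm{tr}[D_l(\Psi_N^{\rm cyc}+z)^{-1}]=k(q)q^l+O(e^{-cN}).\tag{7}$$

**Lemma 4 (Blaschke lemma).** *For each $\eta>0$ there is $\delta>0$ such that, for large $m$, some real power series $p(q)=\sum_{l\ge0}p_lq^l$ satisfies*

$$\sum_l|p_l|\le C\log m,\qquad \|p\|_{q(J_\delta)}\le m^{-1/2},\qquad |p_0|\ge m^{-\omega/2-\eta}.$$

*Proof.* Put $K=q(J)$. The function $h\circ q^{-1}$ is superharmonic on the disc, harmonic off $K$, and tends to zero at the unit circle. By the Riesz decomposition theorem (Ransford, 1995), it is the Green potential

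$$\int\log\Big|\frac{1-yq}{q-y}\Big|\,d\nu(y)$$

of a finite positive measure $\nu$ on $K$.

Approximate $\nu$ weakly by measures $\nu_n$ consisting of finitely many masses $1/n$ at points $y_i\in K$. Their potentials at $0$ converge to $\omega$. The minima of their potentials on $K$ have lower limit at least $1$. To see this, truncate the kernel at a fixed height. The truncated potentials converge uniformly on $K$, and by Dini's theorem those of $\nu$ increase uniformly to $1$ as the height grows.

Fix a large $n$ and then a small $\delta$. The product $p_*(q)=\prod_i(q-y_i)/(1-y_iq)$ then satisfies

$$\chi:=\|p_*\|_{q(J_\delta)}<1,\qquad |p_*(0)|\ge\chi^{\omega+\eta}.$$

Take $p=p_*^j$, where $j$ is the least integer with $\chi^j\le m^{-1/2}$. The last two claims follow. On the unit circle $|p|=1$ and $|p'|\le Cj$, so Parseval's identity and Cauchy–Schwarz give the first. ∎

When $\Psi$ has a cycle block, we extend $D_l$ by zero and write $\bar M_l=N^{-1}\mathrm{tr}[D_lM]$. This is the average entry of $M$ at distance $l$ on the cycle.

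**Lemma 5 (Contrast lemma).** *Suppose $\Psi$ has maximum degree two and a diagonal block $\Psi_N^{\rm cyc}$ with $N\ge d/2$. For each $\eta>0$, w.o.p., all $M\in\mathcal M^+$ satisfy $|\bar M_1|\le m^{\omega/2+2\eta}\tau(M)$.*

*Proof.* Let $T=\sum_{1\le l<N/2}p_{l-1}D_l$, with $p$ from Lemma 4. It is traceless, commutes with $\Psi$, and has norm at most $C\log m$. By (7), on $J_\delta$,

$$\Phi_T=\frac Nd\,k(q)\,q\,p(q)+O(e^{-cd})=O(m^{-1/2}).$$

Lemma 3 gives $|\sum_lp_{l-1}\bar M_l|\le CL^2\tau(M)$. For $2\le l<N/2$ we have $|\bar M_l|\le\tau(M)$. Hence $|p_0\bar M_1|\le CL^2\tau(M)$, and the lower bound on $|p_0|$ finishes the proof. ∎

*Proof of Theorem 1.* We have $\tau(M)\le\mathrm{err}(M)$ and $|\bar M_1|\ge r/2-\mathrm{err}(M)$. Apply Lemma 5 with $\eta=\varepsilon/4$. ∎

### S2.3 Graph recovery

*Proof of Theorem 2.* Put $N=d-2n$, $\tau=\tau(M)$ and $\bar w=n^{-1}\sum_iM_{ii'}$. We bound this mean first, and then the fluctuations around it.

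*Step 1: the mean.* Choose $\vartheta_\pm\in[0,\pi]$ with $\cos\vartheta_\pm=\pm\beta/r$. Let $s_l=\cos l\vartheta_+-\cos l\vartheta_-$, so that $|s_l|\le\min(2,Cl\beta)$. Let $F$ be the adjacency matrix of the $n$ weak edges. By (6),

$$\frac1{2n}\mathrm{tr}[F(\Psi+z)^{-1}]=\frac12\Big(\frac1{\psi_0-\beta+z}-\frac1{\psi_0+\beta+z}\Big)=k(q)\sum_{l\ge1}s_lq^l.$$

The matrix

$$T=\frac d{2n}F-\frac dN\sum_{1\le l\le L}s_lD_l$$

is traceless, commutes with $\Psi$, and has bounded norm. By (7), $\|\Phi_T\|_{J_\delta}\le Ce^{-cL}$. Lemma 3 gives $|\bar w-\sum_{l\le L}s_l\bar M_l|\le o(1)\tau$. Lemma 5 then yields, uniformly over $\mathcal M$,

$$|\bar w|\le\big(o(1)+CL^2\beta m^{\omega/2+\varepsilon/2}\big)\tau=o(1)\tau.\tag{8}$$

*Step 2: comparison with the cycle.* Let $X_c$ consist of the cycle rows of $X$. Let $Y_\pm$ have rows $(\xi_i\pm\xi_{i'})/\sqrt2$, and put $K_\pm=Y_\pm^TY_\pm$. By (F2) and (7), up to errors $O(\sqrt\theta)$ in norm,

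$$K_\pm/n\approx(\psi_0\mp\beta+B)^{-1},\qquad X_c^TX_c/N\approx\big((\psi_0+B)^2-r^2\big)^{-1/2}.$$

Since $r>0$ and $\beta\to0$, there is a constant $\gamma<1$ such that

$$K_\pm/n\preceq\gamma X_c^TX_c/N.\tag{9}$$

Condition on $X_c$, $K_+$ and $K_-$. This fixes $G$ and the $m$-dimensional space $\mathcal L=\mathrm{span}\{u_au_a^T\}$. Up to a multiple of the identity, each $M\in\mathcal M$ equals $XAX^T$ for some $A\in\mathcal L$.

Define the norm $\|A\|_*=\|X_cAX_c^T\|_F/N$ and put $A_\pm=K_\pm^{1/2}AK_\pm^{1/2}$. The function $K\mapsto\mathrm{tr}[AKAK]$ is increasing on positive semidefinite matrices. So (9), and the argument for (5) applied to $X_c$, give

$$\|A_\pm\|_F/n\le\gamma\|A\|_*,\qquad \|A\|_*\le(1+o(1))\tau.\tag{10}$$

*Step 3: the fluctuations.* The matrices $X_c,Y_+,Y_-$ are independent, and each $Y_\pm$ has i.i.d. centered Gaussian rows. Conditionally, therefore, $Y_\pm=O_\pm K_\pm^{1/2}$, where $O_\pm$ are the first $m$ columns of independent Haar matrices in $SO(n)$. If $o_i^\pm$ are their rows, then

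$$M_{ii'}=\tfrac12\big((o_i^+)^TA_+o_i^+-(o_i^-)^TA_-o_i^-\big).$$

For fixed $A$, this has mean $(\mathrm{tr}A_+-\mathrm{tr}A_-)/(2n)$, which equals $\bar w$. A quadratic form with matrix $K$ in a uniform unit vector of $\mathbb R^n$ has variance at most $2\|K\|_F^2/n^2$. By (10), $\mathrm{Var}(M_{ii'})\le\gamma^2\|A\|_*^2$. Thus the random seminorm

$$\Gamma(A)=\frac1n\sum_i|M_{ii'}-\bar w|$$

has mean at most $\gamma\|A\|_*$.

For two frames $O,\tilde O$ and symmetric $K$, Cauchy–Schwarz gives

$$\sum_i|o_i^TKo_i-\tilde o_i^TK\tilde o_i|\le2\|K\|_F\|O-\tilde O\|_F.$$

So $\Gamma(A)$ is $C\|A\|_*$-Lipschitz on $SO(n)^2$ in the Frobenius metric. A 1-Lipschitz function on this group exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ (Meckes, 2019, Theorem 5.17).

Fix a small $\eta>0$ and take an $\eta$-net of the unit sphere of $(\mathcal L,\|\cdot\|_*)$, of size at most $(3/\eta)^m$. Since $m=o(n)$, w.o.p. $\Gamma\le\gamma+\eta$ on the net. Because $\Gamma$ is a seminorm,

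$$\Gamma(A)\le\frac{\gamma+\eta}{1-\eta}\|A\|_*\quad\text{for all }A\in\mathcal L.$$

Choose $\eta$ so that this fraction is below one, and combine with (8) and (10). This proves the inequality. Some true edge is then no heavier than a false edge, so no threshold separates them. ∎

### S2.4 The algorithm

**Lemma 6 (Continuation lemma).** *For $0<\eta<\omega$ there are $\delta,C>0$ such that every signed measure $\sigma$ on $I$ of total variation at most one satisfies, with $s=\|\Phi_\sigma\|_J$,*

$$\|\Phi_\sigma\|_{J_{2\delta}}\le Cs^{1-\eta},\qquad\Big|\int\psi\,d\sigma\Big|\le Cs^{\omega-\eta}.$$

*Proof.* This is the classical two-constants argument. If $s=0$ then $\Phi_\sigma$ vanishes identically, so assume $s>0$. On $\{h\ge\eta/2\}$ we have $|\Phi_\sigma|\le C_0$, with $C_0$ independent of $\sigma$. The function

$$\log(|\Phi_\sigma|/C_0)-(h-\eta/2)\log(s/C_0)$$

is subharmonic on $\{h>\eta/2\}\setminus J$ and nonpositive on its boundary. Hence $|\Phi_\sigma|\le C_0(s/C_0)^{h-\eta/2}$ on $\{h\ge\eta/2\}$.

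For small $\delta$ we have $h\ge1-\eta/2$ on $J_{2\delta}$, which gives the first claim. On a large fixed circle we have $h\ge\omega-\eta/2$. Integrating over that circle, $\int\psi\,d\sigma=-\frac1{2\pi i}\oint z\Phi_\sigma(z)\,dz$, which gives the second. ∎

**Lemma 7 (Noise lemma).** *Fix $\delta'>0$. W.o.p., for all polynomials $f$, every entry of $m^{-1}Xf(G)X^T-(\mathcal Af)(\Psi)$ has magnitude at most $CL^2m^{-1/2}\|f\|_U$.*

*Proof.* Work in an eigenbasis of $\Psi$. By (F2), $\partial U$ lies in a bounded deterministic set whose distance from $\mathrm{spec}\,g(B)$ is at least $\delta'/2$. Fix $z$ in that set, and put

$$R=m^{-1}X(z-G)^{-1}X^T,\qquad G_i=G-\xi_i\xi_i^T/d.$$

The resolvents of $G$ and $G_i$ at $z$ have bounded norm. The Sherman–Morrison formula gives

$$R_{ij}=\frac{m^{-1}\xi_i^T(z-G_i)^{-1}\xi_j}{1-d^{-1}\xi_i^T(z-G_i)^{-1}\xi_i}.$$

Apply (F1) to $\xi_i$, conditionally on the other rows. Replacing $G_i$ with $G$ in the resulting trace is a bounded rank-one change. We get

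$$R_{ii}=\frac{w_z(\psi_i)}{1-\theta w_z(\psi_i)}+O(L/\sqrt m),\qquad R_{ij}=O(L/\sqrt m)\quad(i\ne j).$$

An entry in the original basis has the form $x^TRy$ for deterministic unit vectors $x,y$. The diagonal errors contribute $O(L/\sqrt m)$.

Multiplying the rows of $X$ by independent signs $\epsilon_i$ preserves its law and replaces $R_{ij}$ by $\epsilon_i\epsilon_jR_{ij}$. Applying (F1) to the signs therefore bounds $\sum_{i\ne j}x_iy_jR_{ij}$ by $O(L^2/\sqrt m)$.

Derivatives in $z$ are $O(d)$, so a grid of spacing $d^{-2}$ makes these estimates uniform. Finally, integrate against $f$ over $\partial U$, which has bounded length. ∎

*Proof of Theorem 3.* Let $V$ be the infimum of (2). By Lemma 7,

$$\mathrm{err}(\hat\Psi)\le CL^2(V+m^{-1/2}).$$

It remains to bound $V$. Fix a small $\eta<\omega$ with $2\eta+\eta/\kappa<\kappa$, and take $\delta$ from Lemma 6.

*Step 1: duality.* On real continuous functions on $I$, the expression

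$$[F]=\inf_f\big(\|F-\mathcal Af\|_I+m^{-1/2}\|f\|_U\big)$$

is a seminorm bounded by $\|F\|_I$. Its value at $F(\psi)=\psi$ is $V$. The Hahn–Banach and Riesz representation theorems give a signed measure $\sigma$ of total variation at most one such that

$$V=\int\psi\,d\sigma,\qquad \Big|\int\mathcal Af\,d\sigma\Big|\le m^{-1/2}\|f\|_U\tag{11}$$

for all real polynomials $f$. The complement of $U$ is connected. By Runge's theorem, the inequality extends to all $f$ analytic near $U$ and real on the real axis.

Write $\Phi=\Phi_\sigma$ and $s=\|\Phi\|_J$.

*Step 2: a test function.* On the rectangle $(\mathrm{conv}\,J)_\delta$ we have $\mathrm{Re}\,g'\le-c$, uniformly in $\Psi$. So $|g(z)-g(z')|\ge c|z-z'|$ there. By Rouché's theorem, $g(J_\delta)$ contains the open disc of radius $c\delta$ about each point of $g(J)$.

Take $\delta'=c\delta/3$. By (F2), $f=\Phi\circ g^{-1}$ is analytic near $U$, and $\|f\|_U\le\|\Phi\|_{J_\delta}$.

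For $z\in\partial U$ and $\zeta\notin\mathrm{int}\,J_\delta$, (F2) also gives

$$\frac{w_z(-\zeta)}{1-\theta w_z(-\zeta)}=\frac1m\sum_j\frac1{(b_j-\zeta)(z-g(b_j))}+O(\sqrt\theta).$$

Each $g(b_j)$ lies inside $U$. Therefore the function

$$\varphi(\zeta)=\mathcal Af(-\zeta)-\frac1m\sum_j\frac{\Phi(b_j)}{b_j-\zeta}$$

satisfies the hypotheses of (F3) and is $O(\sqrt\theta\,\|f\|_U)$ on $\partial J_\delta$. Integrate $\varphi(-\psi)$ against $\sigma$. Using (F3), (11) and Lemma 6, we find

$$\frac1m\sum_j\Phi(b_j)^2\le Cm^{-1/2}s^{1-\eta}+C\sqrt\theta\,s^{2-2\eta}.\tag{12}$$

*Step 3: bounding $s$.* Suppose $s\ge m^{-1/2}$. Lemma 6 and Cauchy's estimate give $|\Phi'|\le Cs^{1-\eta}$ on $J_\delta$. So $|\Phi|\ge s/2$ within distance $t=cs^\eta$ of a maximizer on $J$. For small $c$ and large $m$, this $t$ lies in the range of (A3). The left side of (12) is then at least $cs^{2+\eta/\kappa}$.

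Since $\sqrt\theta\le m^{-\kappa/2}$ and $2\eta+\eta/\kappa<\kappa$, the last term of (12) is negligible in comparison. Hence

$$s^{1+\eta+\eta/\kappa}\le Cm^{-1/2}.$$

This also holds when $s<m^{-1/2}$. By (11) and Lemma 6, $V\le Cs^{\omega-\eta}$. Taking $\eta$ small in terms of $\varepsilon$ completes the proof. ∎

### S2.5 Free eigenvectors

*Proof of Theorem 4.* Rotate the columns to diagonalize $B$. They become independent vectors $x_j\sim N(0,(\Psi+b_j)^{-1})$, and

$$\Psi S+XBX^T-m\,\mathrm{Id}=\sum_j\big((\Psi+b_j)x_jx_j^T-\mathrm{Id}\big).$$

The summands are centered. By Bernstein's inequality, every entry of this matrix, and of $S-\mathbb ES$, is at most $L\sqrt m$ in magnitude.

Take any $\tilde\Psi$ with at most $k$ nonzero entries per row for which all entries of $\tilde\Psi S+XBX^T-m\,\mathrm{Id}$ obey the same bound. W.o.p. $\Psi$ is feasible. A row $\Delta$ of $\tilde\Psi-\Psi$ has at most $2k$ nonzero entries and satisfies $\|S\Delta\|_\infty\le2L\sqrt m$. Since $\mathbb ES\succeq cm\,\mathrm{Id}$,

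$$(cm-2kL\sqrt m)|\Delta|^2\le\Delta^TS\Delta\le2L\sqrt{2km}\,|\Delta|.$$

Thus $|\Delta|=O(L/\sqrt m)$. ∎

### S2.6 Regularization

*Proof of Theorem 5.* (a) For a unit vector $y$, the Gaussian vector $Xy$ has covariance of bounded norm, with constant diagonal $y^Tg(B)y$. Its $\ell_1$ norm has mean $d\sqrt{(2/\pi)\,y^Tg(B)y}$ and is a $C\sqrt d$-Lipschitz function of a standard Gaussian vector.

Gaussian concentration and a $1/d$-net show that the deviation from this mean is $O(\sqrt{Lmd})=o(d)$, uniformly in $y$. Together with (F2), this gives

$$\|x\|_1=(1+o(1))\sqrt{2d/\pi}\,|x|\tag{13}$$

uniformly on the column space of $X$.

Let $M_0=\sum_a\lambda_av_av_a^T$, and let $\zeta\sim N(0,\mathrm{Id}_d)$ be independent of the data. Apply (13) first to the columns of $M_0$ and then to $M_0\zeta$. With $\sim$ denoting equality up to a uniform factor $1+o(1)$,

$$\sum_{i,j}|(M_0)_{ij}|\sim\sqrt{2d/\pi}\sum_j|(M_0)_{\cdot j}|=\sqrt d\;\mathbb E_\zeta\|M_0\zeta\|_1\sim d\sqrt{2/\pi}\;\mathbb E_\zeta|M_0\zeta|.$$

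Here $|M_0\zeta|^2=\sum_a\lambda_a^2\zeta_a^2$ with $\zeta_a=v_a^T\zeta$. Jensen's inequality gives $\mathbb E_\zeta|M_0\zeta|\ge\sqrt{2/\pi}\,|\lambda|$. The diagonal contributes at most $\sum_a|\lambda_a|\le\sqrt m\,|\lambda|$, which is negligible.

(b) Among scalar matrices, the unique minimizer $c\,\mathrm{Id}$ satisfies $\mathrm{tr}(c+\hat B)^{-1}=\bar e$, where $\bar e=\mathrm{tr}S/d$. The gradient of the smooth part at this point is $S-\bar e\,\mathrm{Id}$. By convexity, it minimizes the objective over $\mathcal M$ exactly when

$$\rho\ge\rho_c:=\sup_{\lambda\ne0}\frac{\sum_a(e_a-\bar e)\lambda_a}{\sum_{i\ne j}|(M_0)_{ij}|}.$$

Since $\bar e=O(m)$ and $e_a\asymp d$, the vector $(e_a-\bar e)_a$ has norm $(1+o(1))\|S\|_F$. Its direction $x$ is a unit vector with positive entries $O(m^{-1/2})$.

By Cauchy–Schwarz, followed by Jensen's inequality under the law weighted by $\zeta_a^2$,

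$$\mathbb E_\zeta|M_0\zeta|\ge\sum_a|\lambda_a|x_a\,\mathbb E\frac{\zeta_a^2}{(\sum_jx_j^2\zeta_j^2)^{1/2}}\ge\sum_a\frac{|\lambda_a|x_a}{\sqrt{1+2x_a^2}}\ge(1-o(1))\,x^T\lambda.$$

At $\lambda=x$ the left side is at most $1=x^T\lambda$. Hence the supremum of $x^T\lambda/\mathbb E_\zeta|M_0\zeta|$ is $1+o(1)$, and part (a) gives the stated value of $\rho_c$. ∎
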